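# MARGINAL CONSTRAINTS, THE HARMONIC MEAN OF DIMENSIONS, AND THE EXISTENCE OF MAXIMUM ENTROPY COUPLINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a joint density with two given marginals by minimizing a linear cost plus an entropy is a convex program with infinitely many constraints. For the Burg entropy, part of the solution may condense into a singular measure, and then no optimal density exists. This paper determines when that can happen for Ahlfors regular marginals, of dimensions $s$ and $t$, on compact metric spaces. An optimal density exists for every continuous cost with Lipschitz mixed differences if and only if the harmonic mean of $s$ and $t$ is at most two. A corresponding criterion holds for all strictly convex entropies with power-type boundary behaviour, and its sufficiency requires only upper bounds on covering numbers. The proof rests on a new multiscale estimate for optimal transport plans. For the quadratic cost, the singular part and the planar case are studied in more detail.

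**Key words.** convex analysis, existence, Burg entropy, marginal constraints, regularized optimal transport, singular solution, mutual information

**AMS subject classifications.** primary 49Q22, 90C25; secondary 94A17, 28A78

## 1. Introduction: Entropy estimation with given marginals

A joint distribution must often be estimated when its two marginals are known and little else is. Let $\mu$ and $\nu$ be probability measures on compact metric spaces $X$ and $Y$, and put $\rho:=\mu\otimes\nu$. Given a continuous cost $c$, a convex function $\phi$, and $\varepsilon>0$, consider

$$
(P)\qquad
\begin{aligned}
&\text{minimize} && \int [cf+\varepsilon\phi(f)]\,d\rho\\
&\text{subject to} && f\rho \text{ has marginals } \mu \text{ and } \nu,\qquad 0\le f\in L_1(\rho).
\end{aligned}
$$

This is regularized optimal transport. It is also the Lagrangian form of maximum entropy estimation from two marginals and finitely many cross moments.

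When $\phi$ is superlinear, as for the Boltzmann–Shannon entropy, weak compactness provides a solution (see [2] for its structure in that case). The Burg entropy $\phi(u)=-\log u$ is not superlinear, and neither are the functions defining the Hellinger and Jensen–Shannon divergences. For all of these, $q:=\lim_{u\to\infty}\phi(u)/u$ is finite, and minimizing sequences may concentrate on null sets.

Borwein and Lewis [1] explained this phenomenon for finitely many constraints. They extended the problem to measures and showed that existence depends on the growth of

$$
g(r):=(\phi^*)'(q-r)\quad\text{as } r\downarrow0. \tag{1.1}
$$

For the Burg entropy, $g(r)=1/r$. On suitably regular subsets of $\mathbb R^m$, and under constraint qualifications, they obtained an optimal density for Lipschitz data if $\liminf r^mg(r)>0$, and for smooth periodic data if $\liminf r^{m/2}g(r)>0$. Their proof uses the fact that the multiplier is a finite combination of the constraint functions, so that its behaviour near an extremum is known in advance.

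In $(P)$ the multipliers are two unknown functions. Terjék and González-Sánchez [14] developed the duality theory and showed that the singular part lies on a cyclically monotone set. Nicaise, Bermudez, and Perlaza [11] obtain a density under an assumption on the optimal multipliers themselves. We know of no earlier sharp criterion in terms of the data.

Our main result, Corollary 4.8, is such a criterion. Suppose $\mu$ and $\nu$ are Ahlfors regular of dimensions $s$ and $t$, $\phi$ is strictly convex, and $g(r)$ is comparable to $r^{-p}$ near zero. Then $(P)$ has a solution for every $\varepsilon$ and every continuous cost with Lipschitz mixed differences if and only if

$$
\frac1s+\frac1t\ \ge\ \frac1p. \tag{1.2}
$$

Thus the harmonic mean of the dimensions must be at most two for the Burg and Jensen–Shannon entropies, and at most four for the Hellinger entropy. No ambient dimension enters. The admissible costs include the squared distance in a Hilbert space.

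To see where (1.2) comes from, suppose a transport plan matches cells of radii $r_1$ in $X$ and $r_2$ in $Y$ having equal mass, so $r_1^s=r_2^t$. Mixing within matched cells costs about $r=r_1r_2$, and the number of cells is $r^{-\kappa}$, where

$$
\kappa:=\frac{st}{s+t}.
$$

Optimal plans need not match cells in this way, however. They can tie coarse features of one variable to fine features of the other, and the estimate suggested by this count can fail at infinitely many scales (Example (E2)). In §3 we prove that it holds *on average over scales*, with a bounded error. That is enough for existence, even when equality holds in (1.2).

The same estimate gives an averaged convergence rate for ordinary entropic transport with coefficient $\kappa$ (Corollary 3.9). This may be compared with the coefficient $\min\{s,t\}$ known for Lipschitz costs, and $m/2$ for smooth problems in $\mathbb R^m$ [4], [6].

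Section 2 collects the duality theory. Section 4 proves both directions of the criterion and allows additional moment constraints. The last section treats the quadratic cost and ends with two examples.

Several tools are borrowed. The pairs of scales retained in §3 are those of sparse grids [13]. The coupling built there glues consistent marginals, as in [16], and its entropy is a directed information in the sense of [8]. The ordering device in Theorem 4.6 comes from [7]. Theorems 4.6, 4.10, and 5.1 use Minty's change of variables [10], which was applied to transport plans in [9] and [4].

## 2. Preliminaries

We assume, without loss of generality, that $\mu$ and $\nu$ have full support. Their set of couplings is $\Pi(\mu,\nu)$, and the marginals of a measure $\sigma$ are $\sigma_1,\sigma_2$. We write $H(\cdot\,|\,\cdot)$ for relative entropy and $I$ for mutual information [5]. The constant $C$ may change from line to line.

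**DEFINITION 2.1.** An *entropy* is a closed convex function $\phi:\mathbb R\to(-\infty,+\infty]$ whose domain has interior $(0,\infty)$, which is strictly convex there, and for which $q<\infty$. It has *order* $p>0$ if $r^pg(r)$ lies between two positive constants for small $r$.

From now on $\phi$ is an entropy. Subtracting $qu$ changes the objective by a constant, so we take $q=0$. Then $\phi$ is nonincreasing on $[0,\infty)$. The function $g$ is continuous and nonincreasing, with $g(0):=g(0+)=\infty$ and $g(\infty)=0$.

The Burg entropy has order one. So does the Jensen–Shannon entropy $u\log u-(1+u)\log(1+u)$, for which $g(r)=1/(e^r-1)$. The Hellinger entropy $-2\sqrt u$ has order two.

**DEFINITION 2.2.** A function $c\in C(X\times Y)$ is *mixed Lipschitz* if, for some $K$,

$$
|c(x,y)-c(x',y)-c(x,y')+c(x',y')|\le K\,d(x,x')\,d(y,y')
$$

for all $x,x',y,y'$.

Examples are restrictions of $C^2$ functions on Euclidean spaces, and $\frac12|P(x)-Q(y)|^2$ for Lipschitz maps $P,Q$ into a Hilbert space.

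**DEFINITION 2.3.** Let $s>0$. The measure $\mu$ is *$s$-regular* (Ahlfors regular) if $C^{-1}r^s\le\mu(B(x,r))\le Cr^s$ for $x\in X$ and $0<r\le1$. It is *$s$-coverable* if it is carried by a countable union of sets, each of which can be covered by $O(r^{-s})$ balls of radius $r$ as $r\downarrow0$.

Every $s$-regular measure is $s$-coverable. Every measure on $\mathbb R^m$, or on a countable union of Lipschitz images of $\mathbb R^m$, is $m$-coverable.

For a measure $\pi$, let $f_\pi$ be the density of its absolutely continuous part with respect to $\rho$. The extended problem is

$$
(P_E)\qquad \inf\Big\{\int c\,d\pi+\varepsilon\int\phi(f_\pi)\,d\rho\ \Big|\ \pi\in\Pi(\mu,\nu)\Big\}.
$$

A *slack* is a nonnegative function $D(x,y)=c(x,y)-u(x)-v(y)$ with $u\in C(X)$ and $v\in C(Y)$. It has the same mixed differences as $c$. The following result is essentially known [14]; we derive it from [1].

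**THEOREM 2.4 (duality).** *Problems $(P)$ and $(P_E)$ have the same finite value, and $(P_E)$ attains it. There is a slack $D$ such that every solution of $(P_E)$ has the form*

$$
\pi=g(D/\varepsilon)\rho+\sigma,\qquad 0\le\sigma\perp\rho,\qquad D=0\text{ on }\operatorname{supp}\sigma. \tag{2.5}
$$

*Conversely, a coupling of this form, for any slack, is optimal. Problem $(P)$ has a solution if and only if $\sigma=0$, and the solution is then unique.*

*Proof.* We may take $\varepsilon=1$. Define $J(z):=\int\phi^*(z)\,d\rho$ on $C(X\times Y)$. By [1, Thms. 2.7 and 2.10], $J$ is convex, lower semicontinuous, and continuous at every strictly negative function. Its conjugate is $\int\phi(f_\pi)\,d\rho$ for $\pi\ge0$ and $+\infty$ otherwise. Moreover, $\pi\in\partial J(-D)$ exactly when $D\ge0$ and (2.5) holds. Fenchel duality [12] shows that $(P_E)$ attains its value, which equals

$$
\sup_{u,v}\Big\{\int u\,d\mu+\int v\,d\nu-J(u+v-c)\Big\}.
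$$

The assertions about (2.5) follow once this supremum is attained.

For $w\in C(Y)$, the function $\tau\mapsto\tau-\int\phi^*(\tau-w)\,d\nu$ is maximized at

$$
T(w):=\sup\Big\{\tau<\min w\ \Big|\ \int g(w-\tau)\,d\nu\le1\Big\}.
$$

The map $T$ preserves order and commutes with adding constants, so it is nonexpansive in the supremum norm. Replace $u(x)$ by $T(c(x,\cdot)-v)$, and then replace $v$ symmetrically. This does not decrease the dual objective, and gives both functions the modulus of continuity of $c$.

Normalize such a maximizing sequence by $\int u\,d\mu=0$. The condition $u+v\le c$ bounds $\int v\,d\nu$ above, and the inequality $\phi^*(\tau)\ge\tau/2-\phi(1/2)$ bounds it below. The Arzelà–Ascoli theorem now gives a maximizer.

To compare the two primal values we use block approximation [3]. Take finite Borel partitions $\{A_i\}$ of $X$ and $\{B_j\}$ of $Y$ with small mesh. On each $A_i\times B_j$, replace $\sigma$ by the multiple of $\sigma_1\otimes\sigma_2$ with the same mass. This preserves the marginals and makes $\pi$ absolutely continuous. The cost changes arbitrarily little, and the entropy term does not increase because $\phi$ is nonincreasing. The values therefore agree, and the last assertion follows from (2.5). □

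## 3. Couplings across scales

We now measure how much information is needed to stay close to a measure carried by the zeros of a slack. Recall that $\kappa=st/(s+t)$.

**THEOREM 3.1.** *Let the compact metric spaces $X'$ and $Y'$ be covered by $O(r^{-s})$ and $O(r^{-t})$ balls of radius $r$, respectively. Let $z\ge0$ be mixed Lipschitz on $X'\times Y'$ and vanish on the support of a probability measure $\sigma$. Put*

$$
F(L):=\inf\Big\{2^L\int z\,d\gamma+H(\gamma\,|\,\sigma_1\otimes\sigma_2)\ \Big|\ \gamma\in\Pi(\sigma_1,\sigma_2)\Big\}.
$$

*Then there is a constant $C$ such that*

$$
\sum_{L=1}^n\big(F(L)-\kappa L\log2\big)\le Cn\quad\text{for all }n\ge1. \tag{3.2}
$$

We first replace both spaces by trees. Rescale so that their diameters are at most one. Choose $2^{-k}$-nets $E_k\subset X'$ with $|E_0|=1$ and $|E_k|\le C2^{sk}$. Give each point of $E_{k+1}$ a parent in $E_k$ within distance $2^{-k}$.

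The infinite branches $\xi=(\xi_0,\xi_1,\dots)$ form a compact space, and each branch converges in $X'$. Branches agreeing at level $k$ have limits within $2^{2-k}$ of each other. Every $x\in X'$ is such a limit. Indeed, the vertices $e\in E_k$ with $d(e,x)\le2^{1-k}$ form an infinite subtree, which contains a branch.

Construct branches $\eta$ for $Y'$ in the same way. The limit maps are continuous surjections, so $\sigma$ lifts to the product of the branch spaces. Pushing a coupling down again does not increase its relative entropy. It therefore suffices to work with branches, and we keep the names $\sigma$ and $z$. For some $K'$,

$$
|z(\xi,\eta)-z(\xi',\eta)-z(\xi,\eta')+z(\xi',\eta')|\le K'2^{-k-l}
\quad\text{if }\xi_k=\xi'_k,\ \eta_l=\eta'_l. \tag{3.3}
$$

Note that $\xi_k$ determines $\xi_0,\dots,\xi_{k-1}$.

Call the pair of levels $(k,l)$ *empty* for $(\xi,\eta)$ if the rectangle $\{(\xi',\eta')\mid\xi'_k=\xi_k,\ \eta'_l=\eta_l\}$ has $\sigma$-measure zero. Only empty pairs contribute to $z$.

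**LEMMA 3.4.** *For $\xi\in\operatorname{supp}\sigma_1$ and $\eta\in\operatorname{supp}\sigma_2$,*

$$
z(\xi,\eta)\le4K'\sum_{\substack{k,l\ge1\\ (k,l)\text{ empty}}}2^{-k-l}.
$$

*Proof.* No pair $(k,0)$ or $(0,l)$ is empty. Let $k(l)\in[0,\infty]$ be the supremum of those $k$ for which $(k,l)$ is not empty. Choose a point $(\xi^l,\eta^l)\in\operatorname{supp}\sigma$ in the rectangle with levels $(k(l),l)$. If $k(l)=\infty$, compactness allows us to take $\xi^l=\xi$. In particular, $z(\xi,\eta^0)=0$.

For $l\ge1$ we have $z(\xi^l,\eta^l)=0\le z(\xi^l,\eta^{l-1})$. Hence (3.3) gives

$$
z(\xi,\eta^l)-z(\xi,\eta^{l-1})\le K'2^{-k(l)-(l-1)}=4K'\,2^{-(k(l)+1)-l}.
$$

The right side is zero if $k(l)=\infty$. Otherwise $(k(l)+1,l)$ is empty. Sum over $l$ and use $\eta^l\to\eta$. □

Regard $(\xi,\eta)$ as a random pair with law $\sigma$, and define

$$
h_{ij}:=I(\xi_i;\eta_j\mid\xi_{i-1},\eta_{j-1})\ge0\qquad(i,j\ge1).
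$$

The chain rule gives

$$
I(\xi_k;\eta_j\mid\xi_{k'},\eta_{j-1})=\sum_{k'<i\le k}h_{ij}\qquad(0\le k'\le k). \tag{3.5}
$$

Taking $k'=0$ and summing over $j\le l$ gives $I(\xi_k;\eta_l)=\sum_{i\le k,\,j\le l}h_{ij}$. Mutual information is at most the logarithm of the number of values of either variable, so

$$
\sum_{i\le k}\sum_{j\ge1}h_{ij}\le sk\log2+C,\qquad
\sum_{j\le l}\sum_{i\ge1}h_{ij}\le tl\log2+C. \tag{3.6}
$$

The next lemma constructs a coupling that retains exactly the information with $i+j\le L$. Its cost is bounded linearly by the information discarded.

**LEMMA 3.7.** *For each integer $L\ge1$ there is $\gamma\in\Pi(\sigma_1,\sigma_2)$ with*

$$
H(\gamma\,|\,\sigma_1\otimes\sigma_2)=\sum_{i+j\le L}h_{ij},\qquad
\int z\,d\gamma\le16K'\sum_{i+j>L}2^{-i-j}h_{ij}.
$$

*Proof.* Draw $\xi$ from $\sigma_1$. Then draw $\eta_1,\eta_2,\dots$ successively, using for $\eta_j$ the conditional law

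$$
\sigma(\eta_j\mid\eta_{j-1},\xi_{(L-j)^+}).
$$

Let $\gamma$ be the resulting law. We claim that, for every $j\ge0$,

$$
(\xi_{(L-j)^+},\eta_j)\ \text{has the same law under $\gamma$ and $\sigma$}. \tag{3.8}
$$

This is clear for $j=0$. If it holds for $j-1$, then $(\xi_{(L-j)^+},\eta_{j-1})$ has the same law under both measures. The conditional law used at step $j$ is therefore defined almost surely, and (3.8) follows for $j$. In particular, $\gamma\in\Pi(\sigma_1,\sigma_2)$.

The density of $\gamma$ with respect to $\sigma_1\otimes\sigma_2$ is

$$
\prod_{1\le j<L}\frac{\sigma(\eta_j\mid\eta_{j-1},\xi_{L-j})}{\sigma(\eta_j\mid\eta_{j-1})},
$$

read as zero once a factor vanishes. By (3.8) and (3.5), the logarithm of the $j$th factor has $\gamma$-mean $\sum_{i\le L-j}h_{ij}$. This proves the first formula.

For $k,l\ge1$, let $\sigma^{kl}$ and $\gamma^{kl}$ be the two laws of $(\xi_k,\eta_l)$. They agree if $k+l\le L$. Otherwise put $l_0:=(L-k)^+<l$. The pair $(\xi_k,\eta_{l_0})$ has the same law under both measures. For $j>l_0$, the rule generating $\eta_j$ depends on $\xi$ only through $\xi_k$. Thus, on the support of $\sigma^{kl}$,

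$$
\frac{\sigma^{kl}}{\gamma^{kl}}=\prod_{l_0<j\le l}
\frac{\sigma(\eta_j\mid\eta_{j-1},\xi_k)}{\sigma(\eta_j\mid\eta_{j-1},\xi_{(L-j)^+})}.
$$

In either case, (3.5) gives

$$
H(\sigma^{kl}\,|\,\gamma^{kl})=\sum_{i\le k,\ j\le l,\ i+j>L}h_{ij}.
$$

By Jensen's inequality,

$$
\gamma\{(k,l)\text{ is empty}\}\le-\log\gamma^{kl}(\operatorname{supp}\sigma^{kl})\le H(\sigma^{kl}\,|\,\gamma^{kl}).
$$

Now integrate Lemma 3.4 and use $\sum_{k\ge i,\,l\ge j}2^{-k-l}=4\cdot2^{-i-j}$. □

*Proof of Theorem 3.1.* Summing Lemma 3.7 over $L$ gives

$$
\sum_{L=1}^nF(L)\le\sum_{i,j}h_{ij}(n+1-i-j)^++16K'\sum_{i,j}h_{ij}\min\{1,2^{n-i}\}.
$$

The last sum is $O(n)$ by (3.6). For the other sum, put $A:=\kappa(n+1)/s$ and $B:=\kappa(n+1)/t$. Since $A+B=n+1$,

$$
(n+1-i-j)^+\le(A-i)^++(B-j)^+.
$$

By (3.6) again,

$$
\sum_{i,j}h_{ij}(A-i)^+=\int_0^A\sum_{i\le\tau}\sum_jh_{ij}\,d\tau\le\tfrac12sA^2\log2+CA,
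$$

and similarly for $B$. As $sA^2+tB^2=\kappa(n+1)^2$, we obtain $\sum_{L\le n}F(L)\le\frac12\kappa n^2\log2+O(n)$. This is (3.2). □

**COROLLARY 3.9.** *Let $X$ and $Y$ be covered by $O(r^{-s})$ and $O(r^{-t})$ balls of radius $r$, and let $c$ be mixed Lipschitz. Write*

$$
T_\varepsilon:=\min_{\gamma\in\Pi(\mu,\nu)}\Big\{\int c\,d\gamma+\varepsilon H(\gamma\,|\,\rho)\Big\},
$$

*and let $T_0$ be the unregularized value. The averages of*

$$
\frac{T_\varepsilon-T_0}{\varepsilon}-\kappa\log\frac1\varepsilon
$$

*over $\varepsilon=2^{-1},\dots,2^{-n}$ are bounded above, uniformly in $n$.*

*Proof.* Kantorovich duality [15] provides a slack $z$ vanishing on the support of an unregularized optimal plan $\sigma$. Then $F(L)=2^L(T_{2^{-L}}-T_0)$. □

## 4. Primal attainment

The absolutely continuous part in (2.5) has mass at most one. On the other hand, Theorem 3.1 shows that a singular part forces $D$ to be small on large sets. These two facts are incompatible when $g$ grows quickly enough.

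**INTEGRABILITY CONDITION.** *There are $r_0>0$ and a positive nondecreasing function $\omega$ on $(0,r_0]$ such that $r^\kappa g(r)\ge\omega(r)$ there and $\int_0^{r_0}\omega(r)\,dr/r=\infty$.*

If $r^\kappa g(r)$ is monotone near zero, this is equivalent to

$$
\int_0^1g(r)r^{\kappa-1}\,dr=\infty. \tag{4.1}
$$

For an entropy of order $p$ it is equivalent to $\kappa\le p$.

**THEOREM 4.2.** *Suppose $\mu$ is $s$-coverable, $\nu$ is $t$-coverable, and the Integrability Condition holds with $\kappa=st/(s+t)$. Then, for every mixed Lipschitz cost and every $\varepsilon>0$, the singular part in (2.5) vanishes, and $(P)$ has the unique solution $g(D/\varepsilon)$.*

*Proof.* Suppose the singular part is nonzero. Its marginals are dominated by $\mu$ and $\nu$, so it charges a product $X'\times Y'$ of sets satisfying the covering bounds of Theorem 3.1. We may take these sets closed. Let $\sigma$ now denote its normalized restriction to this product.

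Put $z:=D/(\varepsilon r_0)$ and $\tilde g(r):=g(r_0r)$. Since $\sigma_1\otimes\sigma_2\le C\rho$,

$$
\int\tilde g(z)\,d(\sigma_1\otimes\sigma_2)<\infty. \tag{4.3}
$$

Define

$$
G_L:=\max_{0\le k\le L}(r_02^{-k})^{-\kappa}\omega(r_02^{-k}),\qquad w_L:=2^{-\kappa L}G_L.
$$

Then $G_L\le\tilde g(2^{-L})$ and $G_{L-1}\le G_L\le2^\kappa G_{L-1}$. The sequence $w_L$ is nonincreasing, and the Integrability Condition gives $\sum w_L=\infty$. Set

$$
Z_L:=2^{\kappa L}\int e^{-2^Lz}\,d(\sigma_1\otimes\sigma_2).
$$

Jensen's inequality gives $\log Z_L\ge\kappa L\log2-F(L)$. By Theorem 3.1, for some $C_0$ all partial sums of $\sum_{L\ge1}(\log Z_L+C_0)$ are nonnegative. Summation by parts shows that the same holds for $\sum w_L(\log Z_L+C_0)$. The function $\tau\mapsto\log(1+e^\tau)$ is increasing and convex, so

$$
\sum_{L=1}^nw_L\log(1+Z_L)\ge\log(1+e^{-C_0})\sum_{L=1}^nw_L\longrightarrow\infty. \tag{4.4}
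$$

We show that (4.3) makes this series converge. Call $L\ge1$ *good* if $G_L\ge2^{\kappa/2}G_{L-1}$, and *bad* otherwise. Let $2^{-M-1}<r\le2^{-M}$, with $M\ge0$. The values $G_L$ at successive good indices grow geometrically, so their sum over good $L\le M$ is at most $CG_M$. Also,

$$
\sum_{L>M}G_Le^{-2^Lr}\le G_M\sum_{k\ge1}2^{\kappa k}e^{-2^{k-1}}\le CG_M.
$$

Since $G_M\le\tilde g(r)$, we have

$$
\sum_{L\text{ good}}G_Le^{-2^Lr}+\sup_{L\ge1}G_Le^{-2^Lr}\le C(1+\tilde g(r)).
$$

This bound also holds for $r>1$, by the tail estimate with $M=0$, and trivially for $r=0$. Integrating it and using (4.3), we find

$$
\sum_{L\text{ good}}w_LZ_L<\infty,\qquad\sup_Lw_LZ_L<\infty.
$$

The good indices therefore contribute a finite amount to (4.4).

For a bad index, $w_L\log(1+Z_L)\le w_L\sqrt{Z_L}\le C\sqrt{w_L}$. But $w_L<2^{-\kappa/2}w_{L-1}$ at every bad index, so these terms are dominated by a geometric series. This contradicts (4.4). □

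For arbitrary compactly supported marginals in $\mathbb R^m$ and a $C^2$ cost, the theorem applies with $\kappa=m/2$. A merely Lipschitz cost is mixed Lipschitz for the square roots of the Euclidean metrics, and then it applies with $\kappa=m$. These are the exponents of [1, Thms. 4.12 and 4.9], although the density now lives on a space of dimension $2m$.

For the converse we need an elementary comparison.

**LEMMA 4.5.** *Let $D:X\times Y\to[0,\infty]$ be measurable, and let $\theta,A>0$.*

(i) *If $\rho\{D\le r\}\le Ar^\theta$ for all $r>0$, then*

$$
\int g(D/\varepsilon)\,d\rho\le\int_0^1g\big(\varepsilon^{-1}(\tau/A)^{1/\theta}\big)\,d\tau.
$$

*The right side tends to zero with $\varepsilon$ if $\int_0^1g(r)r^{\theta-1}dr<\infty$.*

(ii) *If $\rho\{D\le r\}\ge Ar^\theta$ for small $r$ and $\int_0^1g(r)r^{\theta-1}dr=\infty$, then $\int g(D/\varepsilon)\,d\rho=\infty$.*

*Proof.* Compare the quantile function of $D$ with $(\tau/A)^{1/\theta}$ and use the monotonicity of $g$. The limit in (i) follows by dominated convergence, since $g(\infty)=0$. □

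Beyond the threshold, existence fails for some cost on *every* pair of regular spaces.

**THEOREM 4.6.** *Suppose $\mu$ is $s$-regular, $\nu$ is $t$-regular, and $\phi$ has order $p<\kappa$. For every $\delta>0$ there are an integer $m$ and Lipschitz maps $P:X\to\mathbb R^m$ and $Q:Y\to\mathbb R^m$ with the following property. For the cost $c=\frac12|P(x)-Q(y)|^2$ and all sufficiently small $\varepsilon$, the singular part has mass greater than $1-\delta$.*

*Proof.* Choose $0<s'<s$, $0<t'<t$, and an integer $N\ge3$ such that

$$
\theta:=\frac{s't'}{s'+t'}\Big(1-\frac{\log2}{\log N}\Big)>p.
$$

Take $m$ so large that $\alpha:=N^{-m/s'}$ and $\beta:=N^{-m/t'}$ are at most $1/(8N\sqrt m)$.

*Step 1: construction of the maps.* Let $E_k$ be a maximal $2^{-k}$-separated subset of $X$, in some fixed order. Regularity gives $|E_k|\le C2^{sk}$. By averaging over radii, choose for each $e\in E_k$ a radius $r_e\in[2^{-k},2^{1-k}]$ for which the shell

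$$
\{x\mid |d(x,e)-r_e|\le k^{-2}2^{-k}\}
$$

has measure at most $Ck^{-2}2^{-sk}$. The shells of all levels $k\ge k_0$ have total measure $O(1/k_0)$.

For $k\ge k_0$, label $x$ by the first $e\in E_k$ with $d(x,e)\le r_e$. These labels determine $x$. Order $X$ lexicographically by them, and let $U(x)$ be the measure of the set of predecessors of $x$. Since $\mu$ has no atoms, $U$ is uniformly distributed on $[0,1]$.

Let $X'$ consist of the points that avoid all these shells and satisfy

$$
\operatorname{dist}(U(x),N^{-mk}\mathbb Z)>k^{-2}N^{-mk}\quad\text{for all }k\ge k_0.
$$

For large $k_0$ we have $\mu(X')>1-\delta/3$.

If $x,x'\in X'$ and $d(x,x')\le k^{-2}2^{-k}$ with $k\ge k_0$, their labels agree through level $k$. Hence $|U(x)-U(x')|\le C2^{-sk}$. Fixing $s''\in(s',s)$, we obtain

$$
|U(x)-U(x')|\le C\,d(x,x')^{s''}\quad\text{on }X'.
$$

Identify the digits of $U$ in base $N^m$ with vectors $\xi_0,\xi_1,\ldots\in\{0,\dots,N-1\}^m$. They are independent and uniform under $\mu$. On $X'$ put $P:=\sum_{j\ge0}\alpha^j\xi_j$. If the digits of $x,x'\in X'$ first differ at $j$, then, with $k:=\max\{j+1,k_0\}$,

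$$
|U(x)-U(x')|\ge k^{-2}N^{-mk}\ge C^{-1}\alpha^{js''}.
$$

Therefore $|P(x)-P(x')|\le C\alpha^j\le C\,d(x,x')$. Extend $P$ coordinatewise to a Lipschitz map on $X$. Construct $Y'$, digits $\eta_j$, and $Q=\sum\beta^j\eta_j$ in the same way.

*Step 2: a bound for all slacks.* Any slack $D$ is nonnegative and has the mixed differences of $c$. Consequently

$$
D(x,y)+D(x',y')\ge-(P(x)-P(x'))\cdot(Q(y)-Q(y')). \tag{4.7}
$$

Put $\lambda:=\alpha\beta$ and $S_n:=(X'\times Y')\cap\{D\le\lambda^n/5\}$. We claim that on $S_n$ the sums $\xi_j+\eta_j$, $j<n$, determine the pairs $(\xi_j,\eta_j)$, $j<n$.

Otherwise two points of $S_n$ have the same sums, and their digit pairs first differ at some $j<n$. The differences there are $w$ and $-w$, with $|w|\ge1$. By the choice of $\alpha$ and $\beta$, the right side of (4.7) equals $\lambda^j(w+e)\cdot(w+e')$ for vectors with $|e|,|e'|\le1/4$. It is thus at least $7\lambda^j/16$, whereas the left side is at most $2\lambda^n/5$. This proves the claim.

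There are at most $(2N)^{mn}$ strings of sums, and each string of digit pairs has measure $N^{-2mn}$. Hence

$$
\rho(S_n)\le(2/N)^{mn}=\lambda^{\theta n}.
$$

So $\rho((X'\times Y')\cap\{D\le r\})\le(5r/\lambda)^\theta$ for every $r>0$ and every slack.

Apply Lemma 4.5(i) to the optimal slack, redefined as $+\infty$ off $X'\times Y'$. Since $\theta>p$, the absolutely continuous mass on $X'\times Y'$ tends to zero with $\varepsilon$. Every coupling gives this set mass greater than $1-2\delta/3$, and the result follows. □

Step 2 also applies when $X$ and $Y$ are the Cantor sets $\{\sum\alpha^j\xi_j\}$ and $\{\sum\beta^j\eta_j\}$ themselves, with their natural $s'$- and $t'$-regular measures. The threshold therefore cannot be improved even if we allow only the ordinary quadratic cost in Euclidean spaces.

**COROLLARY 4.8 (existence criterion).** *Suppose $\mu$ is $s$-regular, $\nu$ is $t$-regular, and $\phi$ has order $p$. Then $(P)$ has a solution for every mixed Lipschitz cost and every $\varepsilon>0$ if and only if $1/s+1/t\ge1/p$.*

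*Proof.* Combine Theorems 2.4, 4.2, and 4.6. □

Finitely many measured moments can be added to the constraints. The case $c=0$ below is maximum entropy estimation proper.

**COROLLARY 4.9.** *Assume the hypotheses of Theorem 4.2. Let $c,a_1,\dots,a_n$ be mixed Lipschitz, and let $b$ lie in the relative interior of $M:=\{\int a\,d\pi\mid\pi\in\Pi(\mu,\nu)\}$. Then $(P)$ with the additional constraints $\int a_if\,d\rho=b_i$ has a unique solution.*

*Proof.* Let $V(b')$ be the value of $(P_E)$ with the added constraint $\int a\,d\pi=b'$. This function is convex and bounded below. Every point of $\operatorname{ri}M$ is represented by a coupling that dominates a positive multiple of $\rho$, so $V$ is finite there. Hence $V$ has a subgradient $\lambda$ at $b$.

By weak-star compactness and lower semicontinuity, $V(b)$ is attained. Any minimizer solves $(P_E)$ for the cost $c-\lambda^Ta$, and Theorem 4.2 applies. □

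**The smooth case.** If one space is Euclidean and the cost is smooth in that variable, no assumption on the dimension of the other space is needed.

**THEOREM 4.10.** *Let $Y\subset\mathbb R^m$. Suppose $c$ extends to $X\times\mathbb R^m$ with $\nabla_yc$ jointly continuous and $K$-Lipschitz in $y$, where $K>0$. If $\int_0^1g(r)r^{m/2-1}dr=\infty$, then $(P)$ has a solution for all marginals and all $\varepsilon>0$.*

*Proof.* Put $\zeta(x,y):=2Ky-\nabla_yc(x,y)$. Suppose $D$ vanishes at $(x,y)$ and $(x',y')$, and write $w:=\nabla_yc(x,y)-\nabla_yc(x',y')$. Taylor's formula gives

$$
D(x,y')+D(x',y)\le w\cdot(y'-y)+K|y'-y|^2\le\frac{|\zeta(x',y')-\zeta(x,y)|^2}{4K}.
$$

Partition the range of $\zeta$ into $O(r^{-m/2})$ sets of diameter at most $\sqrt{4Kr}$. If the singular part $\sigma$ is nonzero, the Cauchy–Schwarz inequality gives

$$
\rho\{D\le r\}\ge(\sigma_1\otimes\sigma_2)\{D\le r\}\ge C^{-1}r^{m/2}
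$$

for small $r$. Lemma 4.5(ii) then contradicts $\int g(D/\varepsilon)\,d\rho\le1$. □

For example, take the Burg entropy and the uniform measures on a cube and a square. Every $C^2$ cost admits an optimal density. The harmonic mean of the dimensions is $12/5$, however, so some mixed Lipschitz costs do not.

## 5. The quadratic cost, regularity, and examples

In this section $c(x,y)=\frac12|x-y|^2$. For bounded densities, the condition of Theorem 4.10 is also necessary, and the singular part is carried by a transport map.

**THEOREM 5.1.** *Let $\mu$ and $\nu$ have bounded densities and compact supports in $\mathbb R^m$. Then $(P_E)$ has a unique solution, and its singular part is concentrated on the graph of the gradient of a convex function. If $\int_0^1g(r)r^{m/2-1}dr<\infty$, the singular mass tends to one as $\varepsilon\downarrow0$. For the Burg entropy and $m\ge3$, this mass is $1-O(\varepsilon)$.*

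*Proof.* Let $D=c-u-v$ be the slack of Theorem 2.4, and define

$$
\Phi(x):=\max_{y\in Y}\{x\cdot y-\tfrac12|y|^2+v(y)\}.
$$

If $D(x,y)=0$, then $y$ attains this maximum, so $y\in\partial\Phi(x)$. The convex function $\Phi$ is differentiable almost everywhere and $\sigma_1\le\mu$. Hence $\sigma$ is the image of $\sigma_1$ under $x\mapsto(x,\nabla\Phi(x))$. Formula (2.5) determines $\sigma_1$, which proves uniqueness.

By (4.7), two points of $\{D\le r\}$ with $x+y=x'+y'$ satisfy $|x-x'|^2\le2r$. Integrating first over $x$ and then over $x+y$ gives $\rho\{D\le r\}\le Cr^{m/2}$, with $C$ independent of $D$ (compare [4]). The remaining assertions follow from Lemma 4.5(i). □

The existence theorems exclude singular mass, but still allow $D$ to have zeros, near which the density is unbounded. In the critical planar case for the Burg entropy, we can exclude interior zeros as well.

**THEOREM 5.2.** *Let $X,Y\subset\mathbb R^2$ be convex bodies on which $\mu,\nu$ have densities bounded away from zero. For the Burg entropy and every $\varepsilon>0$, the solution of $(P)$ is real analytic on $\operatorname{int}X\times\operatorname{int}Y$.*

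*Proof.* By Theorem 4.10 the solution is $\varepsilon/D$. The marginal constraints and Fatou's lemma give

$$
\int\frac{d\nu(y)}{D(x,y)}\le\frac1\varepsilon,\qquad\int\frac{d\mu(x)}{D(x,y)}\le\frac1\varepsilon \tag{5.3}
$$

everywhere, with equality almost everywhere.

Suppose $D(x_0,y_0)=0$ with $x_0\in\operatorname{int}X$ and $y_0\in Y$. Translate the two sets so that $x_0=y_0=0$. Then

$$
D(x,y)=U(x)+V(y)-x\cdot y,\qquad U,V\ge0,\quad U(0)=V(0)=0.
$$

The function $V$ is convex. To see this, consider the pairs $(y,\tau)$ for which $\tau+U(x)-x\cdot y$ is nonnegative on $X$ and its reciprocal has $\mu$-integral at most $1/\varepsilon$. They form a convex set containing the graph of $V$. For almost every $y$, equality in (5.3) makes $V(y)$ the least admissible $\tau$. Convexity follows by continuity.

For small $\tau>0$ put

$$
S:=\{V\le\tau\},\qquad R:=(S-S)^\circ,\qquad\delta^2:=\frac{\varepsilon\nu(S)}{4\tau},
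$$

where $^\circ$ denotes the polar. By (5.3) at $x=0$, we have $\delta\le1/2$. Let

$$
W:=\Big\{x\in\delta\tau R\ \Big|\ \int\frac{x\cdot y}{(\tau+V(y))^2}\,d\nu(y)\le0\Big\}.
$$

Convexity gives $\tau y/(\tau+V(y))\in S$ for $y\in Y$. Hence $|x\cdot y|\le\delta(\tau+V(y))$ for $x\in W$. Now use $(1-a)^{-1}\le1+a+2a^2$ for $|a|\le1/2$, and $1/V-1/(\tau+V)\ge1/(2\tau)$ on $S$. For $x\in W$ we obtain

$$
\int\frac{d\nu}{\tau+V-x\cdot y}\le(1+2\delta^2)\int\frac{d\nu}{\tau+V}
\le\frac1\varepsilon-\frac{\nu(S)}{2\tau}+\frac{2\delta^2}{\varepsilon}=\frac1\varepsilon.
$$

Equality in (5.3) therefore implies $U\le\tau$ almost everywhere on $W\cap X$.

Write $|\cdot|$ for area. John's ellipsoid theorem gives $|R|\ge C^{-1}/|S|$. Since $R$ is symmetric and the density of $\nu$ is bounded below,

$$
|W|\ge\tfrac12\delta^2\tau^2|R|\ge C^{-1}\tau.
$$

Also $S\supset(\tau/\max V)Y$, so the sets $W$ are bounded independently of $\tau$. They are convex and contain $0\in\operatorname{int}X$. A fixed positive multiple of $W$ thus lies in $W\cap X$, and $\mu\{U\le\tau\}\ge C^{-1}\tau$. This gives $\int d\mu/U=\infty$, contrary to (5.3) at $y=0$.

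We conclude that $D>0$ on $\operatorname{int}X\times Y$. By continuity, $\int(c(x,y)-u(x)-v(y))^{-1}d\nu(y)=1/\varepsilon$ throughout $\operatorname{int}X$. The analytic implicit function theorem shows that $u$ is analytic there. The same argument applies to $v$. □

**Examples.** The first example can be solved explicitly. It shows that, when $r^\kappa g(r)$ is monotone near zero, the Integrability Condition in Theorem 4.2 cannot be weakened, whether or not $\phi$ has an order.

(E1) Let $(e_w)$ be an orthonormal family indexed by nonempty finite binary words. Put $\alpha:=2^{-1/s}$, $\beta:=2^{-1/t}$, and $\lambda:=\alpha\beta=2^{-1/\kappa}$. For infinite binary sequences define

$$
x(\xi):=\sum_{k\ge1}\alpha^ke_{\xi_1\dots\xi_k},\qquad y(\eta):=\sum_{k\ge1}\beta^ke_{\eta_1\dots\eta_k}.
$$

Fair coin tossing gives an $s$-regular measure $\mu$ and a $t$-regular measure $\nu$. Up to a constant, the cost is $D=\lambda^k/(1-\lambda)$, where $k$ is the first index at which $\xi$ and $\eta$ differ, and $D=0$ if $\xi=\eta$. Both marginal densities of $g(D/\varepsilon)\rho$ equal the constant

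$$
A(\varepsilon):=\sum_{k\ge1}2^{-k}g\Big(\frac{\lambda^k}{(1-\lambda)\varepsilon}\Big).
$$

If (4.1) fails, then $A(\varepsilon)$ is finite and tends to zero with $\varepsilon$. Once $A(\varepsilon)<1$, put the remaining mass uniformly on $\{\xi=\eta\}$. The resulting coupling satisfies (2.5), so $(P)$ has no solution. For the Burg entropy and $\kappa>1$, the singular mass is $1-\varepsilon/\bar\varepsilon$ whenever $\varepsilon<\bar\varepsilon:=(2\lambda-1)/(1-\lambda)$.

The second example shows why §3 must average over scales.

(E2) Take integers $0=n_0<n_1<\cdots$ with $n_{i+1}/n_i\to\infty$. Let the permutation $\tau$ reverse each block $(n_{i-1},n_i]$. In $\ell_2$, let $\mu$ and $\nu$ be the laws of

$$
\sum_{k\ge1}2^{-k}\xi_ke_k\quad\text{and}\quad\sum_{k\ge1}2^{-\tau(k)}\eta_ke_k,
$$

with independent uniform signs. Both measures are $1$-regular, so $\kappa=1/2$. The cost is $T_0+2\sum_kw_k\mathbf 1\{\xi_k\ne\eta_k\}$, where $w_k:=2^{-k-\tau(k)}$. In the notation of Corollary 3.9, Jensen's inequality gives

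$$
\frac{T_\varepsilon-T_0}{\varepsilon}\ge\sum_k\log\frac{2}{1+e^{-2w_k/\varepsilon}}.
$$

On the $i$th block all the $w_k$ equal $2^{-n_i-n_{i-1}-1}$. Let $\varepsilon_i$ be this number divided by $n_i$. That block alone contributes $(1-o(1))\log(1/\varepsilon_i)$, and the other terms are nonnegative. Along this sequence, then, the coefficient of $\log(1/\varepsilon)$ is at least $2\kappa$.

Our construction uses only two marginals in an essential way, since the retained pairs of scales form a chain. We do not know the corresponding threshold for three or more marginals.
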